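# ON THE NUMBER OF LAGRANGE MULTIPLIERS IN RESTRICTED RANGE APPROXIMATION BY STATIONARY KERNELS ON THE LINE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the constraints $x(t)\le 1$, $t\in[a,b]$, in the reproducing kernel Hilbert space of a stationary kernel on $\mathbb R$ with a spectral density, and ask what replaces the dimension in the classical bound on the number of Lagrange multipliers. Suppose that the density has orthonormal polynomials $p_j$ and that the largest zero of $p_j$ is $o(j)$. This is so for every band-limited density and for the Gaussian one. Then, for all large $R$, the greatest number of active constraints at a feasible point of norm less than $R$ is $\nu(R)$ or $\nu(R)+1$, where $\nu(R)$ counts the $n\geq1$ with $\sum_{j<n}p_{2j}(0)^2<R^2$. For every density with a determinate moment problem we obtain an explicit upper bound, and hence the basic constraint qualification at every feasible point. For unimodal densities, determinacy is also necessary for this qualification. Applications are given to best restricted range approximation.

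**Key words.** basic constraint qualification, restricted range approximation, reproducing kernel, Christoffel function, moment problem, disconjugacy

**AMS subject classifications.** Primary, 90C34; Secondary, 41A29, 42C05, 46E22

## 1. Introduction

Let $w$ be an even probability density on $\mathbb R$, let $d\mu=w\,d\xi$, and let $X$ be the real reproducing kernel Hilbert space of the kernel $k(s-t)$, where

$$k(t):=\int e^{i\xi t}\,d\mu(\xi).$$

Let $A=[a,b]$ be an interval of length $T>0$. We study the system of linear inequalities

$$x(t)\le 1,\qquad t\in A, \tag{1.1}$$

and its two-sided companion

$$-1\le x(t)\le 1,\qquad t\in A. \tag{1.2}$$

Write $S$ for the solution set of (1.1), $k_t$ for $k(\cdot-t)$, and $I(x):=\{t\in A: x(t)=1\}$ for the set of active indices at $x\in S$. The system satisfies the *basic constraint qualification* (BCQ) at $x$ if each element of the normal cone $N_S(x)$ is a finite nonnegative combination of the $k_t$ with $t\in I(x)$. It satisfies the BCQ if this holds at every $x\in S$. The definitions for (1.2) are analogous.

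Li and Ng [10] studied the BCQ for infinite convex systems in Banach spaces. For compact index sets they derived it from Slater-type conditions when the base set is finite dimensional or $I(x)$ is finite [10, Corollary 3.7 and Theorem 3.10]. They also showed that it can fail otherwise [10, Example 3.2]. They applied their results to restricted range approximation, and to constrained approximation by a kernel with finitely many centers. In both applications the number of multipliers is at most the dimension of the approximating space [10, Theorems 5.4 and 6.1].

These results suggest the following question. *If the approximating space is the whole of $X$, does the BCQ survive, and what takes the place of the dimension?* To make the second part precise, put

$$M(R):=\sup\{|I(x)|: x\in S,\ \|x\|<R\},$$

and define $M^\circ(R)$ in the same way with $I(x)\cap(a,b)$ in place of $I(x)$. When $\mu$ has moments of all orders, let $p_0,p_1,\dots$ be its orthonormal polynomials, let $z_n$ be the largest zero of $p_{2n-1}$, and set

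$$\Lambda_n:=\sum_{j=0}^{n-1}p_{2j}(0)^2,\qquad \nu(R):=\big|\{n\ge1:\Lambda_n<R^2\}\big|. \tag{1.3}$$

Thus $1/\Lambda_n$ is a value at the origin of the Christoffel function of $\mu$. Our main result, Theorem 4.3, implies that if $z_n=o(n)$, then

$$M^\circ(R)=\nu(R),\qquad \nu(R)\le M(R)\le\nu(R)+1\qquad\text{for all large }R. \tag{1.4}$$

The interval enters only through the meaning of "large". For example, $M(R)=\pi R^2/4+O(1)$ for $k(t)=(\sin t)/t$. For the Gaussian kernel, a bound on the $r$th derivative gives a count of order $R^{4/(2r+1)}$.

Theorem 4.3 also bounds $M(R)$ whenever the Hamburger moment problem for $\mu$ is determinate, so the BCQ holds in that case. In Theorem 5.1 we prove that, for $w$ nonincreasing on $(0,\infty)$, the BCQ is *equivalent* to determinacy. We do not treat the converse for other densities, and we do not decide between the two values of $M(R)$ in (1.4).

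Several earlier works are related. The use of analyticity to show that an optimal measure has finite support is classical; see Smith [15] and, for stationary kernels, Chakrabarty and Samorodnitsky [5]. In other problems the size of the support has been estimated by counting zeros of analytic functions [8, 14]. Aubin-Frankowski and Szabó [3] obtain finite representations for shape-constrained kernel problems after replacing the constraints by finitely many stronger ones. The closest work known to us is that of Dette and Zhigljavsky [7]. They proved that determinacy excludes nonzero constants from $X$. In their proof, $1/\Lambda_n$ is the variance of an estimator built from derivatives at one point. Here the contact points have arbitrary positions, and the inequality must hold on all of $A$.

The passage from one point to arbitrary points rests on a Rolle theorem for differential operators of order $m$, valid on intervals of length proportional to $m$. It is proved in section 3, after the preliminaries of section 2. Sections 4 and 5 contain the main results, and section 6 gives the application to best approximation together with examples.

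## 2. Preliminaries, the BCQ, and the Christoffel function

The space $X$ consists of the functions

$$x_\varphi(t)=\int e^{i\xi t}\varphi(\xi)\,d\mu(\xi),\qquad \varphi\in L^2(\mu),\quad \varphi(-\xi)=\overline{\varphi(\xi)},$$

with $\|x_\varphi\|=\|\varphi\|_{L^2(\mu)}$. We have $\langle x,k_t\rangle=x(t)$, and translations are isometries of $X$. We write $D=d/dt$.

**Proposition 2.1.** *Let $x\in S$.*

(i) *A finite signed measure $\sigma$ on $A$ is determined by $\int k_t\,d\sigma(t)$.*

(ii) *$N_S(x)$ consists of the vectors $\int k_t\,d\sigma(t)$ with $\sigma\ge0$ a finite measure carried by $I(x)$.*

(iii) *The system (1.1) satisfies the BCQ at $x$ if and only if $I(x)$ is finite.*

*Proof.* The vector in (i) is $x_\varphi$ with $\varphi(\xi)=\int e^{-it\xi}d\sigma(t)$. This function is entire. If it vanishes $\mu$-almost everywhere, it vanishes identically, and so $\sigma=0$.

Since $0$ is a Slater point, (ii) is the multiplier rule for a constraint with values in $C(A)$ [11, section 8.3]. An infinite set $I(x)$ carries a measure with infinite support, so (iii) follows from (i) and (ii). □

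The same proof shows that (1.2) satisfies the BCQ at $x$ if and only if $\{t\in A:|x(t)|=1\}$ is finite.

We call $\mu$ *determinate* if all its moments are finite and no other measure has the same moments. Suppose for the rest of this section that all moments are finite. In the indeterminate case $\sum p_j(0)^2<\infty$, while in the determinate case the reciprocal of this sum is $\mu(\{0\})$ [1, Chapter 2]. Since $\mu$ has no atoms and $p_{2j+1}(0)=0$,

$$\mu\text{ is determinate}\iff\Lambda_n\to\infty. \tag{2.1}$$

Let $0,\pm\xi_1,\dots,\pm\xi_{n-1}$ be the zeros of $p_{2n-1}$, and put

$$P_n(\xi):=\prod_{j=1}^{n-1}\Big(1-\frac{\xi^2}{\xi_j^2}\Big),\qquad L_n:=\prod_{j=1}^{n-1}\Big(1+\frac{D^2}{\xi_j^2}\Big).$$

The Christoffel–Darboux formula [16, section 3.2] gives $\sum_{j\le 2n-2}p_j(0)p_j=\Lambda_nP_n$. Using parity for the top degree, we get

$$\Lambda_n\int P_n\,q\,d\mu=q(0)\quad(\deg q\le 2n-1),\qquad \int P_n^2\,d\mu=\frac1{\Lambda_n}. \tag{2.2}$$

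The elements of $X$ are smooth, and $L_nx_\varphi(t)=\int e^{i\xi t}P_n\varphi\,d\mu$. Hence

$$L_n1=1,\qquad |L_nx(t)|\le\Lambda_n^{-1/2}\|x\|\quad\text{for all }x\in X,\ t\in\mathbb R. \tag{2.3}$$

By interlacing, $z_n$ increases with $n$. Gauss quadrature at the zeros of $p_{2j+1}$ gives $\int\xi^{2j}d\mu\le z_{j+1}^{2j}$, and therefore

$$|x^{(j)}(t)|\le z_{j+1}^{\,j}\|x\|,\qquad j\geq1. \tag{2.4}$$

The same moment bound and Carleman's criterion show that $z_n=o(n)$ implies determinacy.

## 3. A Rolle theorem on long intervals

Zeros are counted with multiplicity unless they are called distinct.

**Theorem 3.1.** *Let $Q$ be a real polynomial of degree $m\ge1$ whose zeros lie in the disc $|s|\le Z$, where $Z>0$. Let $J$ be a compact interval of length at most $m/(400Z)$. If a smooth real function $y$ has at least $r$ zeros in $J$, then $Q(D)y$ has at least $r-m$ zeros in $J$.*

The usual bound for the length of $J$ is $\pi/\max|\operatorname{Im}s_j|$, where the $s_j$ are the zeros of $Q$; see, e.g., [2]. That bound does not grow with $m$, and it is too weak for our purpose.

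The Wronskians in the proof below are, up to explicit factors, Harish-Chandra–Itzykson–Zuber integrals. A zero-free disc of radius proportional to $m$ for such integrals is part of the main theorem of Novak's preprint [12]. We therefore claim no priority for the linear growth itself. Our proof is independent of [12] and gives an explicit constant.

For $\zeta\in\mathbb C^m$, let $F_m(\zeta):=\int e^{u\cdot\zeta}\,du$, where $du$ is the uniform probability measure on the simplex $\{u\ge0,\ \sum u_j=1\}$. By the Hermite–Genocchi formula, $F_m(\zeta)/(m-1)!$ is the divided difference of $\exp$ at $\zeta_1,\dots,\zeta_m$. Consequently,

$$\partial_jF_m(\zeta)=\frac1mF_{m+1}(\zeta,\zeta_j),\qquad F_m(\zeta)=\frac1m\sum_{j=1}^mF_{m+1}(\zeta,\zeta_j), \tag{3.1}$$

$$F_{m+1}(\zeta,\beta')-F_{m+1}(\zeta,\beta)=\frac{\beta'-\beta}{m+1}\,F_{m+2}(\zeta,\beta,\beta'). \tag{3.2}$$

The second identity in (3.1) follows from the first and $\sum_j\partial_jF_m=F_m$. The next lemma uses an induction on ratios, of the kind used for partition functions in [4].

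**Lemma 3.2.** *If $m\ge9B$ and $|\zeta_1|,\dots,|\zeta_m|,|\beta|\le B$, then*

$$F_m(\zeta)\ne0,\qquad |F_{m+1}(\zeta,\beta)-F_m(\zeta)|\le\tfrac12|F_m(\zeta)|. \tag{3.3}$$

*Proof.* Fix $B$, and let $\zeta_*$ be the mean of the $\zeta_j$. We have

$$\int|u\cdot\zeta-\zeta_*|^2du=\frac{\sum_j|\zeta_j-\zeta_*|^2}{m(m+1)}\le\frac{B^2}{m+1}.$$

Thus $F_m(\zeta)-e^{\zeta_*}\to0$ uniformly as $m\to\infty$. Moreover $|e^{\zeta_*}|\ge e^{-B}$, and adjoining $\beta$ changes the mean by at most $2B/(m+1)$. So (3.3) holds for all large $m$.

Now assume (3.3) for $m+1$, where $m\ge9B$. By (3.1) and (3.2),

$$|F_m(\zeta)-F_{m+1}(\zeta,\beta)|\le\frac{2B}{m+1}\cdot\frac32\,|F_{m+1}(\zeta,\beta)|\le\frac13|F_{m+1}(\zeta,\beta)|.$$

Hence $|F_m(\zeta)|\ge\frac23|F_{m+1}(\zeta,\beta)|>0$, and (3.3) follows for $m$. Downward induction completes the proof. □

*Proof of Theorem 3.1.* Take $Q$ monic, with zeros $s_1,\dots,s_m$. The function

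$$\gamma(t):=\frac{t^{m-1}}{(m-1)!}F_m(ts_1,\dots,ts_m)$$

is the real solution of $Q(D)\gamma=0$ with a zero of order $m-1$ at $0$ and $\gamma^{(m-1)}(0)=1$. Let $W_0:=1$ and

$$W_l:=\det\big(\gamma^{(i+j)}\big)_{0\le i,j<l},\qquad 1\le l\le m.$$

Thus $W_l$ is the Wronskian of $\gamma,\gamma',\dots,\gamma^{(l-1)}$. We claim that

$$W_l(t)\neq0\qquad\text{for real $t$ with } 0<|t|<\frac{m}{381Z},\quad 1\le l\le m. \tag{3.4}$$

Granting this, translate $J$ into $(0,m/(381Z))$. Pólya's factorization [13], [6, Chapter 3] writes $Q(D)$ on $J$ as $\psi_mD\psi_{m-1}\cdots D\psi_0$, where the smooth functions $\psi_j$ have no zeros. Then $m$ applications of Rolle's theorem give the result.

The functions $\gamma,\dots,\gamma^{(l-1)}$ form a basis of the solutions vanishing to order at least $m-l$ at $0$. In particular, $W_m$ never vanishes. For $l<m$, we have $W_l(t)=0$ exactly when some nonzero solution vanishes to order at least $m-l$ at $0$ and at least $l$ at $t$. By translation, this is equivalent to $W_{m-l}(-t)=0$. It therefore suffices to prove (3.4) for $l\le m/2$.

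The orders of vanishing of $\gamma,\dots,\gamma^{(l-1)}$ at $0$ are $m-1,\dots,m-l$. Hence, near $0$,

$$W_l(t)=c_l\,t^{l(m-l)}e^{f_l(t)},$$

where $c_l\ne0$, $f_l$ is holomorphic, $f_l(0)=0$, and $f_0=0$. Sylvester's determinant identity gives the Toda equation $W_lW_l''-(W_l')^2=W_{l+1}W_{l-1}$. Substitute the expression above and compare leading terms. This yields, for $1\le l<m$,

$$e^{f_{l+1}-2f_l+f_{l-1}}=1-v_l,\qquad v_l:=\frac{t^2f_l''}{l(m-l)}.$$

With $h_q:=\log(1-v_q)$, summation gives $f_l=lf_1+\sum_{q=1}^{l-1}(l-q)h_q$. Denoting Taylor coefficients by a second subscript, we obtain

$$v_{l,j}=\frac{j(j-1)}{m-l}\Big(f_{1,j}+\sum_{q=1}^{l-1}\frac{l-q}{l}\,h_{q,j}\Big). \tag{3.5}$$

Lemma 3.2 and (3.1) show that $f_1$ is holomorphic on $|t|\le\rho_*:=m/(9Z)$, and that $|f_1'|\le3Z/2$ there. Put $\rho:=2\rho_*/5$. Cauchy's estimates give $j|f_{1,j}|\le\frac32Z\rho_*^{1-j}$. So the numbers $\alpha_j:=\frac2m\,j(j-1)|f_{1,j}|\rho^j$ satisfy

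$$\sum_{j\ge2}\alpha_j\le\frac13\sum_{j\ge2}(j-1)\Big(\frac25\Big)^j=\frac4{27}. \tag{3.6}$$

We now use majorants on shrinking discs, as in the Cauchy–Kovalevskaya theorem. Set

$$\rho_l:=\rho\, e^{-4\sqrt{l/m}},\qquad V_j^{(l)}:=\max_{1\le q\le l}|v_{q,j}|\rho_q^{\,j},\qquad V_j^{(0)}:=0.$$

We show by induction that $\sum_jV_j^{(l)}\le\frac12$ for $l\le m/2$. Assume this for $l-1$, and define $U_j$ by

$$\sum_jU_jz^j=-\log\Big(1-\sum_jV_j^{(l-1)}z^j\Big).$$

Then $\sum_jU_j\le\log2$, and $|h_{q,j}|\rho_q^{\,j}\le U_j$ for $q<l$. For $q<i\le l$ we have

$$(\rho_i/\rho_q)^j\le e^{-\varepsilon(i-q)},\qquad \varepsilon:=2j/\sqrt{im}.$$

Also $\sum_{d\ge1}de^{-\varepsilon d}=(2\sinh(\varepsilon/2))^{-2}\le\varepsilon^{-2}$. Since $m-i\ge m/2$, it follows from (3.5) that, for every $1\le i\le l$,

$$|v_{i,j}|\rho_i^{\,j}\le\alpha_j+\frac{2j^2}{mi}\cdot\frac{im}{4j^2}\,U_j=\alpha_j+\frac{U_j}2.$$

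By (3.6), $\sum_jV_j^{(l)}\le\frac4{27}+\frac12\log2<\frac12$, which closes the induction.

Thus $v_l$, and with it $f_l$, is holomorphic in $|t|<\rho_l$. By the identity theorem, $W_l$ has no zero in $0<|t|<\rho_l$. Finally,

$$\rho_l\ge\frac{2m}{45Z}e^{-2\sqrt2}>\frac{m}{381Z}\qquad(l\le m/2).$$

This proves (3.4). □

**Remark 3.1.** The constant $400$ is not optimized, but the order $m/Z$ cannot be improved. For $m=2j+1\geq3$, the function $\sin^{2j}(Zt/(2j))$ solves an equation of order $m$ of the above type. It has $4j$ zeros in $[0,\pi(m-1)/Z]$.

## 4. The number of active indices

Throughout this section all moments of $\mu$ are finite. The operator $L_n$ has order $2n-2$, and its characteristic roots lie in $|s|\le z_n$. Theorem 3.1 therefore applies to $L_n$ on a compact interval $J$ whenever

$$200\,|J|\,z_n\le n-1. \tag{4.1}$$

For $n=1$ the operator is the identity, and the conclusion of that theorem is trivial.

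**Lemma 4.1.** *Assume (4.1). If $x\in X$ and $\|x\|^2<\Lambda_n$, then $1-x$ has at most $2n-2$ zeros in $J$.*

*Proof.* By (2.3), $L_n(1-x)=1-L_nx$ is positive everywhere. Apply Theorem 3.1. □

**Lemma 4.2.** *Assume (4.1) for $J=A$, and let $R^2>\Lambda_n$. Then there exists $x\in S$ with $\|x\|<R$ such that $I(x)$ consists of exactly $n$ points, all in $(a,b)$.*

*Proof.* We may assume that $0$ is the midpoint of $A$. Let $x_n:=x_\varphi$ with $\varphi=\Lambda_nP_n$, and let $y:=1-x_n$. By (2.2), $\|x_n\|^2=\Lambda_n$, and $y$ vanishes to order at least $2n$ at $0$. Furthermore,

$$L_ny(t)=\Lambda_n\int P_n(\xi)^2(1-\cos\xi t)\,d\mu(\xi).$$

This function is positive for $t\ne0$ and has a zero of order exactly two at $0$. By Theorem 3.1, $y$ has at most $2n$ zeros in $A$, so it has none apart from $0$. Since

$$y^{(2n)}(0)\prod_j\xi_j^{-2}=(L_ny)''(0)>0,$$

the continuous function $y(t)/t^{2n}$ is positive on $A$.

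It remains to split the zero. For small $\varepsilon\ge0$, let

$$(\theta_1,\dots,\theta_{2n}):=(\varepsilon,\varepsilon,2\varepsilon,2\varepsilon,\dots,n\varepsilon,n\varepsilon).$$

Define $E_\varepsilon:X\to\mathbb R^{2n}$ by the divided differences $E_\varepsilon x:=(x[\theta_1,\dots,\theta_j])_{j=1}^{2n}$. By (2.4) and the Hermite–Genocchi formula, $E_\varepsilon\to E_0$ in operator norm. The map $E_0$ is onto, because the monomials are linearly independent in $L^2(\mu)$. Also $E_0x_n=(1,0,\dots,0)$.

Choose a $2n$-dimensional subspace on which $E_0$ is bijective. For small $\varepsilon$ it contains a vector $v_\varepsilon$ with $E_\varepsilon(x_n+v_\varepsilon)=(1,0,\dots,0)$, and $v_\varepsilon\to0$ as $\varepsilon\to0$. The function $y_\varepsilon:=1-x_n-v_\varepsilon$ then satisfies

$$y_\varepsilon(t)=y_\varepsilon[\theta_1,\dots,\theta_{2n},t]\prod_{j=1}^n(t-j\varepsilon)^2.$$

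By (2.4), the divided difference on the right tends to $y(t)/t^{2n}$ uniformly on $A$. It is therefore positive for small $\varepsilon>0$, and $x:=x_n+v_\varepsilon$ has the required properties. □

**Theorem 4.3.** *Suppose that $\mu$ is determinate. Let $R>1$ and $\nu:=\nu(R)$. Then the following assertions hold.*

(i) $M(R)\le\nu+1+200\,Tz_{\nu+1}$.

(ii) *If $200\,Tz_{\nu+1}\le\nu-1$, then $M^\circ(R)=\nu$ and $\nu\le M(R)\le\nu+1$.*

*Proof.* By (2.1) and $\Lambda_1=1$, we have $1\le\nu<\infty$ and $\Lambda_\nu<R^2\le\Lambda_{\nu+1}$. Let $x\in S$ with $\|x\|<R$. Each point of $I(x)\cap(a,b)$ is a multiple zero of $1-x$. Hence $r$ active indices account for at least $2r-2$ zeros, and for at least $2r$ zeros if they are all interior.

Cover $A$ by $\lceil200\,Tz_{\nu+1}/\nu\rceil$ compact intervals satisfying (4.1) with $n=\nu+1$. By Lemma 4.1, each contains at most $2\nu$ zeros of $1-x$. So $A$ contains at most $2\nu+400\,Tz_{\nu+1}$ zeros, which gives (i).

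Under the hypothesis of (ii), condition (4.1) holds for $J=A$ with both $n=\nu$ and $n=\nu+1$. By Lemma 4.1, $1-x$ has at most $2\nu$ zeros in $A$. Thus $M^\circ(R)\le\nu$ and $M(R)\le\nu+1$. Lemma 4.2 with $n=\nu$ gives $M^\circ(R)\ge\nu$. □

**Corollary 4.4.** *If $z_n=o(n)$, then (1.4) holds. If in addition $\log\Lambda_n=o(n)$, then (1.4) also holds for the system (1.2), with contacts at both bounds counted.*

*Proof.* We saw in section 2 that $\mu$ is determinate. Since $\nu(R)\to\infty$, the first assertion follows from Theorem 4.3(ii).

For the second, suppose that $\|x\|<R$ and that $1-x$ has $j$ distinct zeros in $A$. The remainder formula for polynomial interpolation and (2.4) give

$$\max_A|1-x|<R\,\frac{(Tz_{j+1})^j}{j!}\le R\,2^{-j}\qquad\text{if }j\ge j_0,$$

where $j_0$ depends only on $\mu$ and $T$. So $x>0$ on $A$ as soon as $j\ge\max\{j_0,\log_2R\}$. Applying this to $\pm x$, we see that a solution of (1.2) which touches both bounds has $O(\log R)$ contacts.

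On the other hand, $R^2\le\Lambda_{\nu(R)+1}$ and $\log\Lambda_n=o(n)$ imply $\nu(R)/\log R\to\infty$. For large $R$, the upper bounds therefore follow from the one-sided case applied to $\pm x$. The function given by Lemma 4.2 with $n=\nu(R)$ is then positive on $A$. It solves (1.2) and gives the lower bound. □

The following example shows that a condition relating $R$ to $T$ is needed in Theorem 4.3(ii).

**Example 4.1.** Let $w$ be supported in $\{\delta\le|\xi|\le1\}$, where $0<\delta<1$. Taking $q=(1-\xi^2)^{n-1}$ in (2.2) and using the Cauchy–Schwarz inequality, we get $\Lambda_n\ge(1-\delta^2)^{-2(n-1)}$. Hence $\nu(R)=O(\log R)$.

Now fix a positive integer $n<R^2$, and choose $\varepsilon>0$ with $(1+\varepsilon)^2n<R^2$. Put

$$A=[0,(n+1)L],\qquad h=(1+\varepsilon)\sum_{j=1}^nk_{jL}.$$

Since $k$ vanishes at infinity, $h(jL)\to1+\varepsilon$ as $L\to\infty$, and $\|h\|<R$ for large $L$. Let $x$ be the nearest point to $h$ in $S$. Then $\|x\|<R$. By Proposition 2.1, $x=h-\int k_t\,d\sigma$ with $\sigma(A)=\langle h-x,x\rangle\le R^2$.

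If $I(x)$ had no point at distance less than $L/2$ from $jL$, we would have $x(jL)=1+\varepsilon+o(1)>1$, which is impossible. Thus $M(R)\ge n$ on long intervals, and $n$ can be far larger than $\nu(R)+1$.

## 5. The BCQ and the moment problem

We no longer assume that the moments of $\mu$ are finite.

**Theorem 5.1.** *Consider the following statements.*

(i) *$\mu$ is determinate.*

(ii) *The system (1.1) satisfies the BCQ.*

(iii) *The system (1.2) satisfies the BCQ.*

*Then* (i) *implies* (ii) *and* (iii). *If $w$ is nonincreasing on $(0,\infty)$, the three statements are equivalent.*

For the converse we need two lemmas. A compactly supported measure is determinate, so in them we assume that $w$ is positive and nonincreasing on $(0,\infty)$.

**Lemma 5.2.** *Let $y\in X$. Then $y(s\,\cdot)\in X$ and $\|y(s\,\cdot)\|^2\le\|y\|^2/s$ for $0<s\le1$. Moreover, $y(s\,\cdot)^2\in X$ for $0<s\le\frac12$.*

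*Proof.* Write $y(t)=\int e^{i\xi t}\hat y(\xi)\,d\xi$. Then $\|y\|^2=\int|\hat y|^2/w$ and $\|\hat y\|_1\le\|y\|$. By monotonicity,

$$\|y(s\,\cdot)\|^2=\frac1s\int\frac{|\hat y(\xi)|^2}{w(s\xi)}\,d\xi\le\frac{\|y\|^2}s.$$

Since $|\xi|/2\le\max\{|\eta|,|\xi-\eta|\}$, we have

$$w(\xi/2)^{-1/2}\le w(\eta)^{-1/2}+w(\xi-\eta)^{-1/2}.$$

Young's inequality now gives

$$\|y(\cdot/2)^2\|^2=2\int\frac{|(\hat y*\hat y)(\xi)|^2}{w(\xi/2)}\,d\xi\le8\|y\|^2\|\hat y\|_1^2<\infty.$$

The case $s<\frac12$ follows by a further dilation. □

**Lemma 5.3.** *If $\mu$ is not determinate, there exists $y\in X$ such that $1-y$ has a sequence of positive zeros tending to $0$.*

*Proof.* We shall construct a nonempty complete metric space $E$ and a continuous map $c\mapsto y_c$ from $E$ to $X$ such that the open sets

$$O_\delta^\pm:=\{c\in E:\ \pm(1-y_c(t))>0\text{ for some }t\in(0,\delta)\}$$

are dense for every $\delta>0$. Baire's theorem then gives a $c$ for which $1-y_c$ changes sign in every interval $(0,\delta)$.

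*Case 1: some moment is infinite.* Let $r\ge0$ be the largest integer with $\int\xi^{2r}d\mu<\infty$. The functionals $y\mapsto y^{(j)}(0)$, $j\le r$, are bounded on $X$. Put

$$E:=\{y\in X: y(0)=1,\ y^{(j)}(0)=0\text{ for }1\le j\le r\},$$

and use the inclusion map.

Let $X_0$ be the dense subspace of those $x_\varphi$ for which $\varphi$ has compact support. Its elements are entire. The $r+1$ functionals above are linearly independent on $X_0$, so $E\cap X_0$ is nonempty and dense in $E$.

Because $\xi^{r+1}\notin L^2(\mu)$, the functional $y\mapsto y^{(r+1)}(0)$ is unbounded on $X_0$. It remains unbounded on the common kernel in $X_0$ of the $r+1$ bounded functionals. Hence an arbitrarily small perturbation within $E\cap X_0$ gives $y^{(r+1)}(0)$ either sign. By Taylor's formula, $O_\delta^\pm$ is dense.

*Case 2: all moments are finite.* By (2.1), $\varphi:=\sum p_j(0)p_j$ belongs to $L^2(\mu)$. It satisfies $\int\varphi q\,d\mu=q(0)$ for every polynomial $q$. Thus $f:=1-x_\varphi$ vanishes to infinite order at $0$. If $f$ vanishes on some interval $[0,\delta]$, take $y=x_\varphi$.

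Otherwise $\omega(t):=\max_{[0,t]}|f|$ is positive for $t>0$, and

$$\liminf_{t\downarrow0}\frac{\omega(\kappa t)}{\omega(t)}=0\qquad\text{for every }\kappa\in(0,1). \tag{5.1}$$

Indeed, if (5.1) failed, we would have $\omega(\kappa^jt_0)\ge\varepsilon^j\omega(t_0)$ for some $\varepsilon,t_0>0$ and all $j$. This contradicts the infinite order of the zero.

Put $s_j:=1-2^{-j}$ for $j\ge1$, and define

$$E:=\Big\{c\in\ell^1:\sum c_j=1\Big\},\qquad y_c:=\sum_jc_j\,x_\varphi(s_j\,\cdot).$$

The map is continuous by Lemma 5.2, and $1-y_c(t)=\sum c_jf(s_jt)$.

Finitely supported sequences are dense in $E$. Let $c\in E$ be supported in $\{1,\dots,l-1\}$, let $0<\eta<1$, and put $\kappa:=s_{l-1}/s_l$. By (5.1), there is $t'\in(0,\delta s_l)$ with $\|c\|_1\omega(\kappa t')<\eta\,\omega(t')$. Choose $t_*\in(0,t']$ with $|f(t_*)|=\omega(t')$. At $t:=t_*/s_l\in(0,\delta)$ we have

$$\Big|\sum_{j<l}c_jf(s_jt)\Big|\le\|c\|_1\,\omega(\kappa t')<\eta\,|f(s_lt)|.$$

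Let $e_l$ be the $l$th unit vector. One of the two points $(c\pm\eta e_l)/(1\pm\eta)$ therefore lies in $O_\delta^+$ and the other in $O_\delta^-$. Letting $\eta\to0$ proves the density. □

*Proof of Theorem 5.1.* Assume (i). Theorem 4.3(i) shows that $I(x)$ is finite for every $x\in S$. For a solution of (1.2), apply this to $x$ and to $-x$. Proposition 2.1 and the remark following it give (ii) and (iii).

Conversely, suppose that $w$ is nonincreasing on $(0,\infty)$ and that (i) fails. We may assume $A=[0,T]$. Take $y$ from Lemma 5.3. Since $y(0)=1$, we can choose $s\in(0,\frac12]$ with $|1-y|\le1$ on $[0,sT]$. By Lemma 5.2, the function

$$x(t):=2y(st)-y(st)^2=1-\big(1-y(st)\big)^2$$

belongs to $X$. It satisfies $0\le x\le1$ on $A$, and $I(x)$ is infinite. Both systems fail the BCQ at $x$. □

## 6. Best restricted range approximation problem

For $h\in X$, let $P_Sh$ denote the best approximation to $h$ from $S$. The following is the counterpart of [10, Theorems 5.4 and 6.1], with $\nu(R)+1$ in place of the dimension.

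**Theorem 6.1.** *Suppose that $\mu$ is determinate, that $R>1$, and that $\nu:=\nu(R)$ satisfies $200\,Tz_{\nu+1}\le\nu-1$.*

(i) *Let $f$ be a continuous convex function on $X$, and let $x_0$ minimize $f$ on $S$, with $\|x_0\|<R$. Then there are a set $I_0\subseteq I(x_0)$ with $|I_0|\le\nu+1$ and numbers $\lambda_t\ge0$ such that*

$$-\sum_{t\in I_0}\lambda_tk_t\in\partial f(x_0).$$

*The point $x_0$ also minimizes $f$ subject only to $x(t)\le1$, $t\in I_0$. In particular, if $\|h\|<R$, then $h-P_Sh$ is a nonnegative combination of at most $\nu+1$ translates of $k$.*

(ii) *There is a nonempty open set of targets $h$, with $\|h\|<R$, for which no subsystem of fewer than $\nu$ inequalities has $P_Sh$ as its best approximation. This set contains finite linear combinations of translates of $k$.*

*Proof.* We have $0\in\partial f(x_0)+N_S(x_0)$. The multipliers in (i) are thus given by Proposition 2.1 and Theorem 4.3, and they certify optimality for the subsystem. For the last assertion of (i), take $f=\frac12\|\cdot-h\|^2$ and note that $\|P_Sh\|\le\|h\|$, since $0\in S$.

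For (ii), take $x$ from Lemma 4.2 with $n=\nu$. Put

$$\sigma_0:=\varepsilon\sum_{t\in I(x)}\delta_t,\qquad h_0:=x+\int k_t\,d\sigma_0.$$

Then $P_Sh_0=x$, and $\|h_0\|<R$ for small $\varepsilon>0$.

Let $h_j\to h_0$, and write $h_j-P_Sh_j=\int k_t\,d\sigma_j$ as in Proposition 2.1. The masses $\sigma_j(A)=\langle h_j-P_Sh_j,P_Sh_j\rangle$ are bounded. By the continuity of $P_S$ and Proposition 2.1(i), every weak* cluster point of $(\sigma_j)$ equals $\sigma_0$. So the support of $\sigma_j$ eventually has at least $\nu$ points. The same therefore holds for the multiplier measure of every $h$ in a neighborhood of $h_0$.

A finite subsystem with the same best approximation has multipliers of its own. By Proposition 2.1(i), its index set must contain the support of that measure. Finally, the translates of $k$ span a dense subspace of $X$. □

For any determinate $\mu$, assertion (i) holds with the bound of Theorem 4.3(i) in place of $\nu+1$. We close with examples, in which $A$ is arbitrary and fixed, and $R\to\infty$.

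**Example 6.1** (band-limited kernels). If $w$ is supported in $[-\Omega,\Omega]$, then $z_n\le\Omega$. So (1.4) holds as soon as $\nu(R)\ge200\,T\Omega+1$.

For $k(t)=(\sin t)/t$, the $p_j$ are the normalized Legendre polynomials. With $c_j:=4^{-j}\binom{2j}j$, we have $p_{2j}(0)^2=(4j+1)c_j^2$ and $\Lambda_n=(2nc_n)^2=4n/\pi+O(1)$. Hence

$$M(R)=\frac{\pi R^2}4+O(1).$$

More generally, suppose that $w$ is positive and continuous on $(-\Omega,\Omega)$ and vanishes outside. Then $\Lambda_n\sim2n/(\pi\Omega w(0))$ by [17], and so $M(R)\sim\frac\pi2\Omega w(0)R^2$.

**Example 6.2** (bounds on a derivative). Let $k(t)=e^{-t^2/2}$, fix an integer $r\ge0$, and consider the constraints $x^{(r)}(t)\le1$, $t\in A$. Put $\beta_r:=\int\xi^{2r}d\mu=(2r-1)!!$. The map $x\mapsto x^{(r)}$ takes $X$ onto the space associated with the density $\xi^{2r}w/\beta_r$, and it multiplies squared norms by $\beta_r$.

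The orthogonal polynomials of this density are expressed through Laguerre polynomials in $\xi^2/2$ [16, Chapter 5]. One gets $z_n=O(\sqrt n)$ and

$$p_{2j}(0)^2=\frac{(r+\frac12)_j}{j!},\qquad \Lambda_n=\frac{(r+\frac32)_{n-1}}{(n-1)!}=\frac{n^{r+1/2}}{\Gamma(r+\frac32)}\Big(1+O\Big(\frac1n\Big)\Big),$$

where $(\cdot)_j$ is the rising factorial. The greatest number of active constraints at a feasible point of norm less than $R$ is therefore

$$\Big(\Gamma(r+\tfrac32)\,\beta_r\,R^2\Big)^{2/(2r+1)}+O(1).$$

For $r=0$ this is $\pi R^4/4+O(1)$.

**Example 6.3** (loss of the BCQ). Let $w$ be proportional to $e^{-|\xi|^\alpha}$, where $\alpha>0$. This density is determinate exactly when $\alpha\ge1$, by the criteria of Carleman and Krein [1]. By Theorem 5.1, the BCQ holds exactly when $\alpha\ge1$. For $\alpha<1$ it fails, although every element of $X$ is smooth.

For $\alpha>1$ one has $z_n=O(n^{1/\alpha})$ and $\Lambda_n\asymp n^{1-1/\alpha}$ by [9], so

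$$M(R)\asymp R^{2\alpha/(\alpha-1)}.$$

The BCQ also fails for every Matérn kernel, since the density $c(1+\xi^2)^{-\beta}$, $\beta>\frac12$, has an infinite moment.

**Remark 6.1.** The restriction to one variable is essential. The space of the Gaussian kernel on $\mathbb R^2$ contains $x(t)=\frac12|t|^2e^{1-|t|^2/2}$, which attains its maximum $1$ on the circle $|t|^2=2$. The argument of Proposition 2.1 shows that the BCQ fails at $x$ for every compact index set containing this circle.
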